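# The cost of non Gaussian noise in histogram selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed design regression with independent centered errors whose $L^p$ norms are at most a known $\sigma$, for some $p>2$. We first assume that the regression function is piecewise constant on an unknown member of an arbitrary collection of partitions with at most $D$ cells. We determine the minimax quadratic risk up to a factor $C_pD^4$. It is
$$\frac{\sigma^2}{n}\max_{1\le k\le H}\ k\,N(k)^{2/(pk)},$$
where $H$ is the metric dimension of the collection and $N(k)$ is the largest number of unions of cells in a Hamming ball of radius $k$. A similar formula holds under an exponential moment. We then allow any number of cells and any regression function. A counting condition of order $r<p$ yields the Gaussian oracle inequality, in probability. For collections that are stable under refinement, the same condition of order $p$ is necessary.

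**Mathematics Subject Classification.** 62G08, 62C20.

**Keywords and phrases:** CART, change-points, heavy tails, minimax risk, model selection, oracle inequalities.

## 1. Introduction

Suppose that we observe
$$Y_i=s(x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$
where the $x_i$ are deterministic and the $\varepsilon_i$ are independent and centered. Given a collection $\mathcal M$ of partitions of the design, we want to estimate $s$ about as well as if the best partition were known. Let $s_M$ be the best piecewise constant approximation of $s$ on $M$, and let $(w_M)$ be weights with $\sum_M e^{-w_M}\le1$. For Gaussian errors with variance $\sigma^2$, Birgé and Massart [6] obtain a quadratic risk of order
$$\inf_{M\in\mathcal M}\Big\{\|s-s_M\|_n^2+\frac{\sigma^2}{n}\big(|M|+w_M\big)\Big\}.\tag{2}$$

For other errors, (2) has been obtained under assumptions on the collection. Baraud [3] needs only finitely many moments, for collections of polynomial complexity. Sauvé [21] reaches exponential complexity under an exponential moment. She assumes that $s$ is bounded and that all partitions are built from one partition whose cells contain at least $(\log n)^2$ points. Baraud [4] extends this type of result to other linear models. Sauvé also suggests that finitely many moments may not suffice for exponential collections.

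Some assumption is unavoidable. Heavy tails change the minimax rate for sparse vectors [9] and for signals with two change-points [11]. In random design, they can slow down least squares [12], while the Gaussian entropy rate remains attainable under a Bernstein condition on the class [16]. That condition excludes the tall narrow cells which matter here.

These works leave a basic question open. *For a given collection, what does non Gaussian noise cost, and how many moments does (2) require?* We show that the answer depends on the number of ways in which the collection can modify a signal on a few points.

- Theorem 3.1 gives the minimax risk over the histograms of any collection with at most $D$ cells, up to a factor $CD^4$, under $p>2$ moments or an exponential moment. For bounded $D$ this is the exact rate. To our knowledge, it was known only for particular collections. It is not determined by the number of partitions and the sizes of their cells.
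- Theorem 3.2 gives (2) in probability under a counting condition, with constants free of $D$. It needs no bound on $s$, no common initial partition and no minimal cell size. For collections stable under refinement, such as the pruned subtrees of CART, it identifies the number of moments required, except at the critical value itself.

The main difficulty is the exponent $2/p$. If outliers have probability $q$, two signals that differ on $k$ points are confused with probability about $q^{k/2}$, since half of these points suffice. Pairwise tests and a union bound, as in the theory of Le Cam and Birgé [5], therefore lead to $N(k)^{4/(pk)}$. To remove this loss we iterate posterior sampling. On a suitable time scale, the resulting reversible chain yields a center, not necessarily in the model, from which nearly all differences are caused by outliers.

Two other lines of work are related. List decodability implies a vanishing error probability on symmetric channels for codes with large enough minimum distance [13, 20]. We need instead the expected number of wrong coordinates, for an arbitrary family of sets. Lee, Pernice, Rajaraman and Zadik [14] characterize the recovery of planted sets through expectation thresholds. Their noise only adds points, so the loss just described does not arise.

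Section 2 sets the framework, and Section 3 contains the theorems and examples. Section 4 states two lemmas, the first of which is proved in Section 5. Sections 6 and 7 prove the theorems.

## 2. The statistical framework

We identify functions with vectors of $\mathbb R^n$, and partitions with partitions of $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_n^2=\|\cdot\|^2/n$. The space of vectors that are constant on the cells of $M$ is $S_M$, and $s_M$ is the projection of $s$ on it. The coarsest common refinement of $M$ and $M'$ is $M\vee M'$.

Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

### 2.1. The random perturbations

The $\varepsilon_i$ are independent and centered, but need not have the same law. We use two classes:
$$\mathcal E_p(\sigma):\ \ \mathbb E|\varepsilon_i|^p\le\sigma^p\quad(2<p<\infty),\qquad\qquad \mathcal E_{\exp}(\sigma):\ \ \mathbb E e^{|\varepsilon_i|/\sigma}\le2.$$
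The second expresses the integrability assumption of [21] with a single scale parameter.

### 2.2. Two measures of complexity

Let $T=\bigcup_{M\in\mathcal M}S_M$ and $D=\max_M|M|$. Consider the subsets of $T$ that lie in a closed ball of some radius $r$ and have mutual distances greater than $r/2$. The *metric dimension* $H$ is the logarithm of their largest cardinality. Since $T$ contains the constants, and by a volume argument,
$$\log4\le H\le\log|\mathcal M|+D\log5.$$
Halving the radius repeatedly shows that, for $0<\rho\le r$,
$$T\cap B(a,r)\ \text{ is covered by at most }\exp\big(H\log_2(2r/\rho)\big)\text{ balls of radius }\rho.\tag{3}$$
For Gaussian errors, the minimax risk over $T$ is of order $\sigma^2H/n$, by [5] and Fano's lemma.

Let $\mathcal F$ be the family of sets that are unions of cells of one partition in $\mathcal M$. Put
$$N(k)=\max_{A_*\subset[n]}\ \#\{A\in\mathcal F:\ |A\triangle A_*|\le k\}.$$
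With $k$ ranging over the integers, define
$$\Gamma_p=\max_{1\le k\le H}k\,N(k)^{2/(pk)},\qquad \Gamma_{\exp}=\max_{1\le k\le H}\frac{(k+\log N(k))^2}{k}.$$
Both are at least $\lfloor H\rfloor\ge\max(1,H/2)$.

**Lemma 2.1.** *There is an absolute constant $C_0$ such that, for all $k\ge1$,*
$$N(k)\le\big(C_0(1+\Gamma_p/k)\big)^{pk/2}\qquad\text{and}\qquad \log N(k)\le C_0k+\sqrt{k\Gamma_{\exp}}.$$

*Proof.* Let $h=\lfloor H\rfloor$. For $k\le h$ the bounds follow from the definitions.

Let $k>h$. The indicators of the members of $\mathcal F$ in a Hamming ball of radius $k$ lie in $T$ and in a Euclidean ball of radius $\sqrt k$. By (3), they are covered by $e^{6k}$ balls of radius $\sqrt h/2$. Each such ball contains at most $N(h)$ of them, so $N(k)\le e^{6k}N(h)$. It remains to note that $N(h)^{2/(pk)}\le(\Gamma_p/h)^{h/k}\le1+\Gamma_p/k$ and $\log N(h)\le\sqrt{h\Gamma_{\exp}}$. ∎

## 3. The main theorems

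### 3.1. The minimax risk of a collection

**Theorem 3.1.** *Let $\mathcal M$ be any nonempty collection of partitions with at most $D$ cells. Let $(\mathcal E,\Gamma)$ be either $(\mathcal E_p(\sigma),\Gamma_p)$ with $p>2$, or $(\mathcal E_{\exp}(\sigma),\Gamma_{\exp})$. Then*
$$c\,\frac{\sigma^2\Gamma}{n}\ \le\ \inf_{\hat s}\ \sup_{s\in T}\ \sup_{\mathcal E}\ \mathbb E\|\hat s-s\|_n^2\ \le\ CD^4\,\frac{\sigma^2\Gamma}{n}.$$
*Moreover, for every estimator, possibly randomized, there are $s\in T$ and identically distributed errors in $\mathcal E$ such that*
$$\mathbb P\big(\|\hat s-s\|_n^2\ge c\,\sigma^2\Gamma/n\big)\ge1/4.\tag{4}$$
*The constants depend only on $p$, and are absolute for $\mathcal E_{\exp}$.*

**Example 1 (change-points).** With one change-point, $\mathcal F$ consists of the initial and final segments, so $N(k)\le4k+2$. Hence $\Gamma_p\asymp\Gamma_{\exp}\asymp H$, and the Gaussian rate $\sigma^2\log\log(16n)/n$ of [11] is unchanged.

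With two change-points, $N(1)\asymp n$, $N(k)\le Cn^2$ and $H\le C\log n$. Hence $\Gamma_p\asymp n^{2/p}$ and $\Gamma_{\exp}\asymp(\log n)^2$. Both collections have cells consisting of one point.

**Example 2 (a hidden subgraph).** The design points are the edges of the complete graph on $m$ vertices. Fix a graph $G$ with $e_G$ edges and no isolated vertex. Take the partitions $\{A,A^c\}$, where $A$ is a copy of $G$. For a nonempty set $S$ of vertices of $G$, let $e(S)$ be the number of edges meeting $S$, and put $\rho=\max_S|S|/e(S)$. Then, as $m\to\infty$ with $G$ and $p$ fixed,
$$\Gamma_p\asymp m^{2\rho/p}.$$

Indeed, if $|A\triangle A_*|\le k$, there are at most $(e_G+k+1)^{e_G}$ choices for $A\cap A_*$. This intersection leaves at most $\rho\min(k,e_G)$ vertices of $A$ uncovered. So $N(k)\le C_Gk^{e_G}m^{\rho\min(k,e_G)}$, and the upper bound follows since $H\le C_G\log m$. Conversely, let $A_*$ be a copy of the edges that avoid an optimal $S$. It shows that $N(e(S))\ge c_Gm^{|S|}$, and Lemma 2.1 gives the lower bound.

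For $G=K_{2,3}$ we have $\rho=5/6$. For $K_4$ minus an edge, with a pendant edge attached, we have $\rho=1$. These two collections have the same cell sizes and cardinalities of the same order $m^5$, yet their minimax risks differ by a power of $m$.

### 3.2. The number of moments needed for an oracle inequality

Fix weights with $\sum_Me^{-w_M}\le1$. Write $K_M=|M|+w_M$ and $\mathcal M(K)=\{M:K_M\le K\}$.

For $M_1,M_2\in\mathcal M(K)$, let $\mathcal A_K(M_1,M_2)$ be the family of sets that are unions of cells of $M_1\vee M_2\vee M$ for some $M\in\mathcal M(K)$. We say that condition $(\mathrm C_r)$ holds with constant $\Lambda$ if, for all $K\ge1$, $k\ge1$ and $M_1,M_2\in\mathcal M(K)$,
$$\#\{A\in\mathcal A_K(M_1,M_2):|A|=k\}\le\big(\Lambda(1+K/k)\big)^{rk/2}.$$
The collection is *$\kappa$-stable*, with $\kappa\ge1$, if for every $K$ any two members of $\mathcal M(K)$ have a common refinement in $\mathcal M(\kappa K)$.

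**Theorem 3.2.** *Let $p>2$.*

*(i) Suppose that $(\mathrm C_r)$ holds with constant $\Lambda$ for some $r\in[2,p)$. There are constants $C,\eta>0$, depending only on $(p,r,\Lambda)$, and a randomized estimator $\tilde s$, which also uses $\sigma$, with the following property. For every $s\in\mathbb R^n$, all errors in $\mathcal E_p(\sigma)$, and every $K$ such that $\sigma^2K/n$ is at least the quantity (2),*
$$\mathbb P\big(\|\tilde s-s\|_n^2>C\sigma^2K/n\big)\le CK^{-\eta}.$$

*(ii) Suppose that $\mathcal M$ is $\kappa$-stable, and that some estimator satisfies*
$$\mathbb P\big(\|\hat s-s\|_n^2>C_*\sigma^2K_M/n\big)\le1/5$$
*for all $M\in\mathcal M$, all $s\in S_M$ and all identically distributed errors in $\mathcal E_p(\sigma)$. Then $(\mathrm C_p)$ holds, with a constant depending only on $(p,\kappa,C_*)$.*

Since $K_M\ge1$, part (i) gives (2) at any fixed confidence level, up to a constant factor.

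In the setting of [21], all partitions are built from one partition $M_0$. If its cells have at least $\log|M_0|$ points, then at most $e^k$ unions of cells have size $k$. So $(\mathrm C_2)$ holds, and any $p>2$ suffices. The next two examples revisit the two families of [21] without this assumption.

**Example 3 (change-points without a grid).** Take all partitions into intervals of length at least $\log n$, with $w_M=|M|(2+\log(n/|M|))$.

A maximal interval of a set in $\mathcal A_K(M_1,M_2)$ either has length at least $\log n$, or has an end at one of the at most $2K$ breakpoints of $M_1\vee M_2$. Let $I$ range over all such intervals, and put $z=\min(1/e,k/K)$. The number of sets of size $k$ is at most
$$z^{-k}\prod_I(1+z^{|I|})\le z^{-k}\exp\Big(\frac{4Kz+nz^{\log n}}{1-z}\Big)\le(e^{10}/z)^k.$$
Thus $(\mathrm C_2)$ holds with an absolute constant.

**Example 4 (pruned trees).** Take the pruned subtrees of a fixed binary tree, with $w_M=2|M|$. This collection is $2$-stable. Suppose that, for some $d\ge1$, every ball of radius $j\ge1$ in the tree has at most $Bj^d$ nodes. Then $(\mathrm C_{2d})$ holds, with a constant depending on $B$ and $d$.

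To see this, note that a set of size $k$ in $\mathcal A_K(M_1,M_2)$ is a union of at most $k$ leaves of a subtree with at most $2K$ edges. Visit these leaves in depth-first order, starting from the root. The successive distances sum to at most $4K$. They are therefore bounded by $n_i\lceil K/k\rceil$, for positive integers $n_i$ with $\sum n_i\le5k$. There are at most $2^{5k}$ such sequences, and each allows at most $(Be^{5d}\lceil K/k\rceil^d)^k$ choices of leaves.

For instance, arrange $n=h^2$ points in a square array. Split off the rows one at a time, and then the points of each row one at a time. This tree has $d=2$. For $2\le j\le h$, it has at least $2^{j-2}$ pruned subtrees with $j$ leaves. Each of the $h^2$ singletons is a cell of a member of $\mathcal M(6h)$, so $(\mathrm C_p)$ cannot hold uniformly in $h$ if $p<4$.

For this exponential collection, (2) is therefore attainable in probability, uniformly in $n$, when $p>4$. No estimator attains it when $p<4$.

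**Remark 3.3.** We do not claim that the power $D^4$ is optimal. The case $p=2$ and the boundary case $r=p$ are not covered. Our estimators are not penalized least squares estimators, and we make no claim about their computational cost. The one in Theorem 3.1 comes from a minimax theorem, while the one in Theorem 3.2 is constructed in Section 7.

## 4. A decoding inequality and a deviation inequality

The first lemma controls large errors and is the core of the paper.

**Lemma 4.1.** *Let $\omega$ be a random variable with finitely many values, and let $A=A(\omega)\in\mathcal F$. Let $W$ be a random subset of $[n]$ such that $\mathbb P(S\subset W\mid\omega)\le q^{|S|}$ for every $S$. For each $p>2$ there is $q_0>0$ such that, if $0<q\le q_0$, some function $\hat A$ of $X=A\triangle W$ satisfies*
$$\mathbb E|\hat A\triangle A|\le C\,\Gamma_p\,q^{2/p}.$$
*The same holds with the bound $C\,\Gamma_{\exp}/\log^2(1/q)$, where $C$ and $q_0$ are now absolute.*

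The second lemma controls small errors. It combines the nets of [5] with Catoni's function $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ from [8]. This function is odd and satisfies $e^{\psi(z)}\le1+z+z^2/2$. For $t,t'\in\mathbb R^n$ and $u=t'-t$, put
$$\ell(u)=\sum_i\frac{u_i^2}{1+u_i^2},\qquad \Psi(t,t')=\sum_i\psi\Big(\frac{u_i}{4(1+u_i^2)}\Big(Y_i-\frac{t_i+t_i'}2\Big)\Big).$$
Then $\Psi(t',t)=-\Psi(t,t')$, and $\sqrt\ell$ is $1$-Lipschitz.

**Lemma 4.2.** *Suppose that the errors have variances at most $1$. Let $K\ge H$, and let $\mathcal N$ be a maximal subset of $T$ with mutual distances greater than $\sqrt K$. Let $t\in\mathcal N$ satisfy $\|s-t\|^2\le4K$. For $R\ge1$, put*
$$Z=\sup\big\{\|t'-t\|^2:\ t'\in\mathcal N,\ \Psi(t,t')\ge0,\ \|t'-t\|^2\le R\,\ell(t'-t)\big\}.$$
*Then $\mathbb P(Z>z)\le e^{-z/C_R}$ for $z\ge C_RK$, where $C_R$ depends only on $R$.*

*Proof.* Write $b=s-t$ and $v_i=u_i/(1+u_i^2)$. We have
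$$v_i^2\le\tfrac14,\qquad \sum_i v_i^2(1+u_i^2)=\sum_i v_iu_i=\ell(u),\qquad \sum_i v_ib_i\le\frac{\ell(u)}8+2\|b\|^2.$$
Hence
$$\log\mathbb Ee^{\Psi(t,t')}\le\frac14\sum_iv_i\Big(b_i-\frac{u_i}2\Big)+\frac1{32}\sum_iv_i^2\Big(1+2b_i^2+\frac{u_i^2}2\Big)\le\|b\|^2-\frac{\ell(u)}{16}.$$
Apply Markov's inequality on each shell $2^jz<\|t'-t\|^2\le2^{j+1}z$, and count its points by (3) with $\rho=\sqrt K/2$. This gives
$$\mathbb P(Z>z)\le\sum_{j\ge0}\exp\Big(K\log_2\big(4\sqrt{2^{j+1}z/K}\big)+4K-\frac{2^jz}{16R}\Big),$$
and the result follows. ∎

## 5. Proof of Lemma 4.1

Let $\omega_0$ have the law of $\omega$. For $j\ge1$, draw $X_j$ from the law of $X$ given $\omega=\omega_{j-1}$. Then draw $\omega_j$ from the law of $\omega$ given $X=X_j$.

Each path $(\omega_0,X_1,\dots,X_t,\omega_t)$ has the same law as its reversal. The transition operator $Q$ of the stationary chain $(\omega_j)$ is a conditional expectation composed with its adjoint. It is therefore self-adjoint, with spectrum in $[0,1]$. Using this spectrum, and reading a displacement both forwards and backwards, are ideas from the study of Markov type [2, 19].

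Put $A_j=A(\omega_j)$ and $f(j)=\mathbb E|A_0\triangle A_j|$. The set $A_1$ is a randomized estimator of $A_0$ based on $X_1$, and the best nonrandomized estimator is at least as good. So it suffices to bound $f(1)$.

**Step 1: an entropy inequality.** Fix $t\ge1$ with $tq<1$, and put
$$\lambda=\log\frac1{tq},\quad \Delta=A_0\triangle A_t,\quad U=\bigcup_{j=1}^t(X_j\triangle A_{j-1}),\quad U'=\bigcup_{j=1}^t(X_j\triangle A_j).$$
Reversal exchanges $U$ and $U'$, and $\Delta\subset U\cup U'$. Hence
$$\mathbb E|\Delta\cap U|\ge f(t)/2.\tag{5}$$

Assign each point of a set $S$ to one of the $t$ steps, and condition successively. This gives $\mathbb P(S\subset U\mid\omega_0)\le e^{-\lambda|S|}$.

Let $\operatorname{Ent}$ denote Shannon entropy. For any random set $B$, the last bound implies $\operatorname{Ent}(B\cap U\mid\omega_0)\ge\lambda\,\mathbb E|B\cap U|$. Given $B$, the set $B\cap U$ takes at most $2^{|B|}$ values. Thus
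$$\lambda\,\mathbb E|B\cap U|\le\operatorname{Ent}(B\mid\omega_0)+\mathbb E|B|.\tag{6}$$

Now suppose that $B=A_t\triangle A_*$, where $A_*$ is a function of a random variable $\xi$, and let $b=\mathbb E|B|>0$. The geometric law maximizes entropy among laws on the nonnegative integers with mean $b$. Therefore
$$\operatorname{Ent}(B\mid\xi)\le b+b\log(1+1/b)+\mathbb E\log N(|B|).\tag{7}$$

This already proves the second assertion. Take $t=1$ and $B=\Delta$, and use $\log(1+x)\le\sqrt x$. Then (5)–(7) and Lemma 2.1 give
$$\lambda f(1)/2\le Cf(1)+2\sqrt{\Gamma_{\exp}f(1)}.$$
So $f(1)\le C\Gamma_{\exp}/\lambda^2$ when $\lambda$ is large enough.

From now on, $\Gamma=\Gamma_p$ and $\alpha=2/p<1$. Inequality (7) and Lemma 2.1 imply
$$\operatorname{Ent}(B\mid\xi)\le\frac b\alpha\log(1+\Gamma/b)+Cb.\tag{8}$$
For $b\ge1$, this follows from the concavity of $k\log(1+\Gamma/k)$. For $b<1$, use $1+\Gamma/k\le1+\Gamma$ for $k\ge1$, and $(1+\Gamma)(1+1/b)\le4\Gamma/b$.

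**Step 2: the time scale.** Let $t$ maximize $f(t)/t^\alpha$ over the integers in $[1,q_0/q]$. Write $f=f(t)$, which we may assume is positive. Then $\lambda\ge\lambda_0:=\log(1/q_0)$. Since $f(1)\le f/t^\alpha$, it is enough to prove
$$f\le C\,\Gamma e^{-\alpha\lambda}.\tag{9}$$
Taking $B=\Delta$ in (5), (6) and (8) gives $\lambda/2\le\alpha^{-1}\log(1+\Gamma/f)+C$. In particular, $f\le\Gamma$ if $\lambda_0$ is large enough. It remains to replace $\lambda/2$ by $\lambda$.

**Step 3: most changes are predictable from one end of the path.** Let $L$ range over $1,2,4,\dots,L_*$, where $L_*$ is the largest power of two with $L_*t\le q_0/q$. Then
$$f(Lt)\le L^\alpha f,\qquad L_*\ge e^{\lambda-\lambda_0}/2.$$
Put $\varphi_i(\omega)=\mathbf 1_{i\in A(\omega)}$ and $m_{i,L}=Q^{Lt}\varphi_i$. Define
$$V_L(\omega)=\{i:|\varphi_i(\omega)-m_{i,L}(\omega)|\ge1/3\},\qquad R_L=\Delta\setminus\big(V_L(\omega_0)\cup V_L(\omega_t)\big).$$
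We have $|\varphi_i(\omega_0)-m_{i,L}(\omega_0)|=\mathbb P(i\in A_0\triangle A_{Lt}\mid\omega_0)$. Hence
$$\mathbb E|V_L(\omega_0)|\le3L^\alpha f.\tag{10}$$

If $i\in R_L$, then $|m_{i,L}(\omega_0)-m_{i,L}(\omega_t)|\ge1/3$. Let $\nu$ be the sum of the spectral measures of the $\varphi_i$, so that $f(j)=2\int(1-z^j)\,d\nu(z)$. On $[0,1]$ we have $Lz^{2Lt}(1-z^t)\le1-z^{Lt}$. Therefore
$$\mathbb E|R_L|\le18\int z^{2Lt}(1-z^t)\,d\nu(z)\le\frac{9f(Lt)}L\le9L^{\alpha-1}f.\tag{11}$$

The *rank* of $i\in\Delta$ is the smallest $L$ with $i\notin R_L$, if there is one. Let $G_L$ be the set of points of rank $L$ in $V_L(\omega_0)$, and $G'_L$ the set of those in $V_L(\omega_t)$. Put $G=\bigcup_LG_L$ and $G'=\bigcup_LG'_L$. Reversal exchanges $G$ and $G'$.

Since $G_1\subset\Delta$ and $G_L\subset R_{L/2}$ for $L\ge2$, we have $\mathbb E|G_L|\le18L^{\alpha-1}f$. We bound the entropy of $G_L$ by its cross entropy with the law that keeps each point of $V_L(\omega_0)$ independently with probability $1/(2L)$. By (10),
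$$\operatorname{Ent}(G_L\mid\omega_0)\le\mathbb E|G_L|\log(2L)+\frac{\mathbb E|V_L(\omega_0)|}L\le CL^{\alpha-1}\log(2L)\,f.$$
These bounds are summable because $\alpha<1$. Using (6) and reversal, we obtain
$$\operatorname{Ent}(G\mid\omega_0)\le Cf,\qquad \mathbb E|G\cap U|=\mathbb E|G'\cap U'|\le Cf/\lambda.\tag{12}$$
None of the constants in (8) and (12) depends on $\lambda_0$.

**Step 4: moving the center.** Let
$$B=\Delta\setminus G=A_t\triangle(A_0\triangle G),\qquad b=\mathbb E|B|.$$
By (5) and (12), $f/4\le b\le f$ if $\lambda_0$ is large enough. We now fix $\lambda_0$.

A point of $B\setminus U$ belongs to $U'$. If it has a rank, it belongs to $G'$, and otherwise it belongs to $R_{L_*}$. So (11) and (12) give
$$\lambda b\le\lambda\,\mathbb E|B\cap U|+Cf+9\lambda L_*^{\alpha-1}f.$$
Here $\lambda L_*^{\alpha-1}\le2\lambda e^{-(1-\alpha)(\lambda-\lambda_0)}\le C$. Apply (6), then (12), and (8) with $\xi=(\omega_0,G)$:
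$$\lambda b\le\operatorname{Ent}(G\mid\omega_0)+\operatorname{Ent}(B\mid\omega_0,G)+Cf\le\frac b\alpha\log(1+\Gamma/b)+Cb.$$
Since $b\le\Gamma$, this yields $b\le C\Gamma e^{-\alpha\lambda}$, and (9) follows. ∎

## 6. Proof of Theorem 3.1

Since $T$ is a cone, the minimax risk is proportional to $\sigma^2$. We take $\sigma=1$.

### 6.1. The lower bound

It suffices to prove (4).

Gaussian errors with a small constant variance $\tau^2$ belong to $\mathcal E$. Rescale a configuration defining $H$ so that $r^2=\tau^2H/2$. By Fano's lemma, any rule misidentifies a uniformly chosen point of it with probability at least
$$1-\frac{H/4+\log2}{H}\ge\frac14.$$
This proves (4) with $H$ in place of $\Gamma$. We may therefore assume that $\Gamma/H$ exceeds a large constant.

The rest of the argument uses spread families [1] and the planting method of [18]. Let $k$ attain the maximum defining $\Gamma$. Put
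$$q=(ek/\Gamma)^{p/2}\ \text{ for }\mathcal E_p,\qquad q=\exp\big(1-\tfrac12\sqrt{\Gamma/k}\big)\ \text{ for }\mathcal E_{\exp}.$$
As $k\le H$, we may assume that $q\le1/400$. The maximality of $k$ gives
$$N(k-j)\le q^jN(k),\qquad 0\le j\le k.$$
Here we used $(k/(k-j))^{k-j}\le e^j$ in the first case, and $\sqrt k-\sqrt{k-j}\ge j/(2\sqrt k)$ in the second.

Let $A_*$ attain $N(k)$. At least $N(k)-N(k-1)\ge N(k)/2$ members of $\mathcal F$ are at distance exactly $k$ from $A_*$. Draw $A$ uniformly among them, and put $B=A\triangle A_*$. If $S\subset B$, then $A$ is within distance $k-|S|$ of $A_*\triangle S$. Hence
$$\mathbb P(S\subset B)\le2q^{|S|}.\tag{13}$$

Put $\pi=200q$, and choose the errors and an amplitude $a$ as follows.

- For $\mathcal E_p$, take $\varepsilon_i=a\zeta_i$, where $\mathbb P(\zeta_i=j)$ is proportional to $\pi^{|j|}$ on $\mathbb Z$. Since $\mathbb E|\zeta_i|^p\le C\pi$, we can take $a=(C\pi)^{-1/p}$.
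- For $\mathcal E_{\exp}$, take errors with density $e^{-2|z|}$, and $a=\frac12\log(1/\pi)$.

In both cases $ka^2\ge c\Gamma$, and a shift by $\pm a$ multiplies the density by at most $1/\pi$.

Let $s=a\mathbf 1_A$. Write $L_A$ for the likelihood ratio with respect to the signal $a\mathbf 1_{A_*}$, and $\mathbb E_0$ for expectation under that signal. With $B'=A'\triangle A_*$, independence gives
$$\mathbb E_0L_AL_{A'}\le\pi^{-|B\cap B'|}.$$

Let $\bar L$ be the average of the $L_A$, and draw $A'$ from the posterior. The triple $(A,A',Y)$ has density $L_AL_{A'}/\bar L$ with respect to the product of two priors and the reference law. Also, $\mathbb P(\bar L<1/4)=\mathbb E_0[\bar L\mathbf 1_{\bar L<1/4}]\le1/4$. By (13),
$$\mathbb P(|B\cap B'|>k/2)\le\frac14+8\sum_{j>k/2}\binom kj\Big(\frac q\pi\Big)^j\le\frac14+8\sum_{j\ge1}50^{-j}<\frac12.$$
So $|A\triangle A'|\ge k$ with probability at least $1/2$. On that event, any estimator is at distance at least $a\sqrt k/2$ from $a\mathbf 1_A$ or from $a\mathbf 1_{A'}$. Since $(A,Y)$ and $(A',Y)$ have the same law, (4) follows.

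### 6.2. The upper bound

Fix a finitely supported prior on the pairs $\omega=(s,\text{law of }\varepsilon)$. Draw $\omega$, then $Y$, and then $\omega'$ from the posterior. Let $s'$ be the signal of $\omega'$, and put $\varepsilon'=Y-s'$. The law of $(\omega,\omega',Y)$ is symmetric in $\omega$ and $\omega'$, and the Bayes risk is $\frac12\mathbb E\|s-s'\|^2$. Below, $y_0\ge1$ is a sufficiently large constant.

**Step 1: the values of $s'$ are close to values of $s$.** Let $d_i$ be the distance from $s'_i$ to the set of values of $s$, and define $d'_i$ symmetrically. We claim that
$$\mathbb E\sum_id_i^2\mathbf 1_{d_i\ge y_0}\le CD\,\Gamma.\tag{14}$$

Fix $j\le D$, and let $J\in\mathcal F$ be the $j$th level set of $s'$, when it exists. On $J$ the $d_i$ have a common value $d$, and $d\le|\varepsilon_i|+|\varepsilon'_i|$ for every $i\in J$. We show that, for $z\ge1$,
$$\mathbb P\big(|J|=k,\ d^2>C_1z(1+\Gamma/k)\big)\le2z^{-p\max(k,2)/4},\tag{15}$$
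where $p$ is replaced by $4$ for $\mathcal E_{\exp}$.

For $\mathcal E_p$, let $g_I$ and $g'_I$ be the geometric means of $1+|\varepsilon_i|$ and $1+|\varepsilon_i'|$ over a set $I$. If $I$ is fixed and has size $k$, then $\mathbb E[g_I^{pk}\mid\omega]\le2^{pk}$. At most $N(k)$ members of $\mathcal F$ have size $k$, and $J$ is a function of $\omega'$. By Lemma 2.1, each of the events
$$\{|J|=k,\ g_J^2>4C_0(1+\Gamma/k)\zeta\},\qquad\{|J|=k,\ (g_J')^2>4\zeta\}$$
has probability at most $\zeta^{-pk/2}$. For $k\ge2$, use $d\le g_Jg_J'$ and $\zeta=\sqrt z$. For $k=1$, use $d\le g_J+g'_J$ and $\zeta=z$. This proves (15).

For $\mathcal E_{\exp}$, use arithmetic means instead. The mean of $|\varepsilon_i|$ over a fixed set of size $k$ exceeds $u$ with probability at most $2^ke^{-ku}$. Take $u=C\sqrt{z(1+\Gamma/k)}$. Lemma 2.1 gives $N(k)2^ke^{-ku}\le e^{-4k\sqrt z}\le z^{-2k}$, and (15) follows in the same way.

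If $d^2\ge y_0^2\ge4C_1$, then
$$kd^2\le4C_1\Gamma+2k\big(d^2-2C_1(1+\Gamma/k)\big)_+.$$
By (15), the last term has expectation at most
$$C\sum_{k\ge1}(k+\Gamma)\int_2^\infty z^{-p\max(k,2)/4}\,dz\le C\Gamma.$$
Summing over $j$ proves (14).

**Step 2: large differences.** Let $\delta_i=|s_i-s_i'|$ and $x=16Dy_0$. We prove that
$$\mathbb E\sum_i\delta_i^2\mathbf 1_{\delta_i\ge x}\le CD^4\Gamma.\tag{16}$$

Call $(\gamma,y)$ a *cut* of $s$ if the following three conditions hold:

- $y\ge y_0$ is a power of two, and $\gamma\in y\mathbb Z$;
- every value of $s$ is at distance at least $y/2$ from $\gamma$;
- $\gamma$ lies between two consecutive values of $s$ that differ by at most $20Dy$.

A gap of length $g$ contains at most $g/y$ cuts for each $y\ge g/(20D)$. Hence $s$ has at most $40D^2$ cuts.

Fix $(\gamma,y)$, and condition on its being a cut of $s$. The sets $\{i:Y_i>\gamma\}$ and $\{i:s_i>\gamma\}\in\mathcal F$ then differ only where $|\varepsilon_i|\ge y/2$. Lemma 4.1 applies with $q=(2/y)^p$ or $q=2e^{-y/2}$. It gives a function $\hat A_{\gamma,y}$ of $Y$ whose conditional expected error is at most $C\Gamma/y^2$. Consequently,
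$$\mathbb E\sum_{(\gamma,y)\text{ cut of }s}y^2\,\big|\hat A_{\gamma,y}\triangle\{i:s_i>\gamma\}\big|\le CD^2\Gamma.\tag{17}$$
By symmetry, the same bound holds for $s'$ with the same sets $\hat A_{\gamma,y}$.

Now let $\delta_i\ge x$. The indices with $\max(d_i,d'_i)\ge\delta_i/4$ are controlled by (14) and its symmetric version.

For any other such index, choose a power of two $y$ with $\delta_i/(16D)<y\le\delta_i/(8D)$. The middle half of the segment joining $s_i$ and $s_i'$ contains at least $4D$ points of $y\mathbb Z$. One of them, say $\gamma$, is at distance at least $y/2$ from each of the at most $2D$ values of $s$ and $s'$. Each of the two signals has values on both sides of $\gamma$ that differ by at most $5\delta_i/4<20Dy$. Thus $(\gamma,y)$ is a cut of both.

Since $\gamma$ separates $s_i$ from $s_i'$, the set $\hat A_{\gamma,y}$ is wrong at $i$ for one of the two signals. As $\delta_i^2\le256D^2y^2$, inequality (16) follows from (17).

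**Step 3: small differences.** Apply Lemma 4.2 to the data $Y/x$, with $K=H$ and $R=8$. Let $t$ and $t'$ be the points of $\mathcal N$ nearest to $s/x$ and $s'/x$, with a fixed rule for ties. Put
$$u=(s'-s)/x,\qquad v=t'-t,\qquad\Xi=\sum_iu_i^2\mathbf 1_{|u_i|\ge1}.$$
We have $\|u-v\|\le2\sqrt H$ and $\|u\|^2\le2\ell(u)+\Xi$. Hence
$$\|v\|\le\sqrt{2\ell(v)}+\sqrt\Xi+5\sqrt H.$$
So either $\|v\|\le2\sqrt\Xi+10\sqrt H$, or $\|v\|^2\le8\ell(v)$.

One of $\Psi(t,t')$ and $\Psi(t',t)$ is nonnegative. In the second case we therefore have $\|v\|^2\le Z+Z'$, where $Z$ and $Z'$ are the variables of Lemma 4.2 at $t$ and $t'$. Conditioning on $\omega$ and on $\omega'$ respectively gives $\mathbb EZ=\mathbb EZ'\le CH$. With (16), we conclude that
$$\mathbb E\|s-s'\|^2\le Cx^2(H+\mathbb E\Xi)\le CD^4\Gamma=:\mathcal R.$$

**Step 4: from Bayes risks to the minimax risk.** Take $\sigma$ to be a small constant, and add independent $N(0,\sigma^2)$ variables to the data. The new errors belong to the class with parameter $1$. All laws $P_\omega$ of the new data are equivalent to Lebesgue measure.

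By the minimax theorem for finite parameter sets, every finite set of parameters admits an estimator with risks at most $2\mathcal R$. Fix $\omega_0$. For each $\omega$, consider the estimators with risk at most $2\mathcal R$ at both $\omega_0$ and $\omega$. They form a bounded convex subset of $L^2(P_{\omega_0};\mathbb R^n)$, which is closed by Fatou's lemma and hence weakly compact.

These sets have the finite intersection property, so they have a common element. Averaging it over the added noise does not increase its risk. Rescaling gives the upper bound for every $\sigma$. ∎

## 7. Proof of Theorem 3.2

We take $\sigma=1$.

For (ii), apply (4) to the collection $\mathcal M(\kappa^2K)$. It shows that this collection has $\Gamma_p\le C_*\kappa^2K/c$. By stability, its family $\mathcal F$ contains $\mathcal A_K(M_1,M_2)$. Lemma 2.1, applied to the Hamming ball centered at $\emptyset$, then gives $(\mathrm C_p)$.

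We turn to (i), where constants may depend on $(p,r,\Lambda)$. Fix $K\ge1$, and let $T$ now be the union of the models of $\mathcal M(K)$. Then $|\mathcal M(K)|\le e^K$ and $H\le3K$. Suppose that $t=s_{M^*}$ satisfies $\|s-t\|^2\le K$ for some $M^*\in\mathcal M(K)$. We construct an estimator $\hat s_K$ such that
$$\mathbb P(\|\hat s_K-s\|^2>C_1K)\le CK^{-\eta}.\tag{18}$$
Whenever a step of the construction is impossible, we set $\hat s_K=0$.

**Step 1: a first partition that depends little on each observation.** We use the exponential mechanism [17] with pairwise scores, as in [7]. The idea that such a choice allows the data to be used again comes from [10].

Let $x_0=2e^{15}$, and define
$$V(u,v)=\sum_{i:\,|u_i-v_i|>2x_0}\operatorname{sign}\big(|Y_i-u_i|-|Y_i-v_i|\big),\qquad \operatorname{crit}(M)=\min_{u\in S_M}\max_{v\in T}V(u,v).$$
Draw $\hat M\in\mathcal M(K)$ with probability proportional to $e^{-\operatorname{crit}(M)}$. Let $a\in S_{\hat M}$ be the vector of cellwise medians of $Y$.

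By Chebyshev's inequality, $\mathbb P(|\varepsilon_i|>x_0/2)\le e^{-30}$. After enlarging the probability space, we can find Bernoulli variables $z_i$ with parameter $e^{-30}$ such that the pairs $(\varepsilon_i,z_i)$ are independent and $z_i=1$ whenever $|\varepsilon_i|>x_0/2$. Put
$$O=\{i:z_i=1\}\cup\{i:|s_i-t_i|>x_0/2\},\qquad B(u)=\{i:|u_i-t_i|>2x_0\}.$$
The second set in $O$ has at most $K$ points. Outside $O$, we have $|Y_i-t_i|\le x_0$.

Let $\mathcal B$ consist of the sets $B(u)$ for $u\in T$, together with the unions of cells of a member of $\mathcal M(K)$. Order each cell by the values $t_i$. A member of $\mathcal B$ meets each cell of the relevant partition in the union of an initial and a final segment. So at most $e^K2^{m+2K}$ members have size $m$.

For each of them, $\mathbb P(\sum_{i\in B}z_i>m/10+K)\le2^me^{-3m-30K}$, because $\mathbb Ee^{30z_i}\le2$. Hence, with probability at least $1-e^{-K}$,
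$$|B\cap O|\le|B|/10+2K\qquad\text{for all }B\in\mathcal B.\tag{19}$$

On this event, for all $u\in T$,
$$V(u,t)=-V(t,u)\ge\tfrac45|B(u)|-4K.$$
Thus $\operatorname{crit}(M^*)\le4K$, and $\operatorname{crit}(\hat M)\le6K$ except with a further probability $e^{-K}$. If $u^*$ minimizes $|B(u)|$ over $S_{\hat M}$, we then have $|B(u^*)|\le13K$.

Let $G$ be the union of the cells of $\hat M$ that have at least half of their points in $B(u^*)\cup O$. By (19), $|G|/2\le15K+|G|/10$. So the set $E=G\cup B(u^*)$ has at most $51K$ points.

In every other cell, more than half of the observations are within $3x_0$ of the value of $u^*$, and so is the median. Hence
$$|a_i-t_i|\le5x_0\qquad\text{for }i\notin E.\tag{20}$$

**Step 2: the errors given the first partition.** The set $E$ is a function of $(\hat M,z)$. We condition on a value of this pair for which $|E|\le51K$.

Changing one observation changes each criterion by at most $2$. It therefore changes the probability of drawing $\hat M$ by a factor at most $e^4$. Conditioning on $z_i$ multiplies the law of $\varepsilon_i$ by at most $e^{30}$. So the conditional law of $\varepsilon_i$, given also all the other errors, is at most $e^{34}$ times its original law.

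We deduce that the next two properties hold with conditional probability at least $1-CK^{-\eta}$.

(a) *We have $\sum_{i\in E}(Y_i-t_i)^2\le C_2K$.*

Indeed, $\max_{i\in E}\varepsilon_i^2\le K$ except with probability $CK^{1-p/2}$. Given the preceding errors, $\min(\varepsilon_i^2,K)$ has mean at most $C$ and second moment at most $CK^{2-\min(p,4)/2}$. Chebyshev's inequality for martingales gives $\sum_{i\in E}\varepsilon_i^2\le CK$, except with probability $CK^{1-\min(p,4)/2}$. Finally, $\|s-t\|^2\le K$.

For the second property, choose $\theta\in(0,1)$ and $\beta>0$ with $p(1-\theta)=r(1+\beta)$. Call a set $A$ *$y$-heavy* if $|\varepsilon_i|\ge y$ on at least $(1-\theta)|A|$ of its points. Let $y_1$ be a sufficiently large power of two.

(b) *For every power of two $y\ge y_1$, each $y$-heavy set $A\in\mathcal A_K(M^*,\hat M)$ with $|A|\le51K$ satisfies $|A|\le Ky^{-2-\beta}$.*

Indeed, let $Ky^{-2-\beta}<k\le51K$. By $(\mathrm C_r)$, the probability that such a set of size $k$ exists is at most
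$$\big(\Lambda(1+K/k)\big)^{rk/2}\,2^k\,(e^{34}y^{-p})^{(1-\theta)k}\le\Big(\frac{CK}{ky^{2+2\beta}}\Big)^{rk/2}\le y^{-\beta k/2}.$$
We sum over $k$ and $y$. If $y\le K^{1/(4+2\beta)}$, then $k\ge\sqrt K$, and these terms contribute at most $Ce^{-c\sqrt K}$. The others contribute at most $CK^{-\beta/(8+4\beta)}$.

**Step 3: correcting the large errors.** For $u\in T$, put $A(u)=\{i:|u_i-a_i|>5x_0\}$. Call $u$ *admissible* if
$$|A(u)|\le51K\qquad\text{and}\qquad\sum_{i\in A(u)}(Y_i-u_i)^2\le C_2K.$$
By (20) and (a), $t$ is admissible. Choose an admissible $\hat u$ that maximizes $\sum_{i\in A(u)}(Y_i-a_i)^2$, and write $\hat A=A(\hat u)$. Let $\bar s$ equal $Y$ on $\hat A$ and $a$ elsewhere.

Put $v=\hat u-t$. Admissibility gives $\sum_{i\in\hat A}(v_i-\varepsilon_i)^2\le CK$. For a power of two $y\ge y_1$, the set
$$A_y=\{i\in\hat A:\ 2y\le|v_i|<4y\}$$
belongs to $\mathcal A_K(M^*,\hat M)$. If it is $y$-heavy, then $y^2|A_y|\le Ky^{-\beta}$ by (b). Otherwise, $\theta y^2|A_y|\le\sum_{i\in A_y}(v_i-\varepsilon_i)^2$.

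Sum over $y$, and use $|\hat A|\le51K$ for the coordinates with $|v_i|<2y_1$. We get $\sum_{i\in\hat A}v_i^2\le CK$, and hence $\sum_{i\in\hat A}(Y_i-t_i)^2\le CK$.

Outside $A(t)$ we have $|a_i-t_i|\le5x_0$. By the choice of $\hat u$, it follows that
$$\sum_{i\in A(t)\setminus\hat A}(Y_i-a_i)^2\le\sum_{i\in\hat A\setminus A(t)}(Y_i-a_i)^2\le CK.$$
Together with (a), this bounds $\sum(\bar s_i-t_i)^2$ over $\hat A\cup A(t)$ by $CK$. Writing $B_2$ and $B_\infty$ for the unit balls of the Euclidean and supremum norms, we obtain
$$\bar s-t\in C_3\sqrt K\,B_2+5x_0B_\infty.\tag{21}$$

**Step 4: correcting the small errors.** Take the net $\mathcal N$ of Lemma 4.2 with parameter $3K$. Let $\mathcal N'$ be the finite set of $u\in\mathcal N$ such that
$$\bar s-u\in(C_3+2)\sqrt K\,B_2+5x_0B_\infty.$$
Fix $t_0\in\mathcal N$ within $\sqrt{3K}$ of $t$. Then $\|s-t_0\|^2\le12K$, and $t_0\in\mathcal N'$ by (21).

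Following [5], let $\hat s_K$ minimize over $\mathcal N'$ the quantity
$$\rho(u)=\max\{\|u'-u\|:\ u'\in\mathcal N',\ \Psi(u,u')\ge0\}.$$
By antisymmetry, $\|\hat s_K-t_0\|\le\max(\rho(\hat s_K),\rho(t_0))=\rho(t_0)$.

For $u\in\mathcal N'$, the vector $u-t_0$ lies in $C\sqrt KB_2+10x_0B_\infty$. Since $\sqrt\ell$ is Lipschitz, $\|u-t_0\|^2\le C\ell(u-t_0)+CK$. Hence $\rho(t_0)^2\le\max(Z,CK)$, where $Z$ is the variable of Lemma 4.2 at $t_0$, for a suitable constant $R$. That lemma, applied without conditioning, completes the proof of (18).

**Step 5: the choice of $K$.** We use Lepski's method [15]. Let $\hat K$ be the smallest element of $\{1,2,4,\dots\}$ for which the balls $B(\hat s_{K'},\sqrt{C_1K'})$, over all powers of two $K'\ge\hat K$, have a common point. Put $\tilde s=\hat s_{\hat K}$, or $\tilde s=0$ if there is no such element.

Let $K$ be as in the theorem, and let $K_0$ be the power of two in $[K,2K)$. Inequality (18) applies to every power of two $K'\ge K_0$. With probability at least $1-CK^{-\eta}$, all the corresponding balls contain $s$. Then $\hat K\le K_0$ and $\|\tilde s-s\|\le3\sqrt{C_1K_0}$. ∎
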